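# Worst-Case Sound Search in Two-Player Zero-Sum Games Requires Approximately Public Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Search in imperfect-information games usually solves the subgame below the current public state. Factored-observation stochastic games (FOSGs) were designed to keep the information that this needs. When public states are too large, one would like to search in some other way. We ask whether any other way has better worst-case guarantees.

Fix any distribution over $n$ histories of a two-player game, and consider procedures that inspect at most $Q$ of these histories during a play. Let $\eta$ be the least probability of a set of histories whose removal splits the rest into public states of size at most $Q$. We determine exactly the best exploitability that can be guaranteed over all zero-sum continuations with utilities in $[0,1]$, and show that it lies between $\eta/2$ and $\eta$. Up to an error $\varepsilon$, the lower bound holds for continuations with binary actions, one further private observation per player, and a horizon polynomial in $\log n$ and $1/\varepsilon$. For independent, identically distributed observations, we obtain the exact exponential cost of worst-case sound search. We also give a finite game whose information sets have five histories, in which inspecting a tenth of all histories leaves constant worst-case exploitability.

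## 1. Introduction

A player who searches in a perfect-information game can ignore every position except the current one and its descendants. With imperfect information, the right move also depends on the histories that the opponent considers possible, on those that the opponent thinks the player considers possible, and so on. Methods such as CFR-D [5], DeepStack [16] and ReBeL [4] end this regress by solving an entire public state at once. Kovařík, Schmid, Burch, Bowling and Lisý [14] argued that public information should therefore be part of the formal model, and proposed FOSGs for this purpose.

Their argument rests on the algorithms that happen to be known. It leaves open whether search itself needs public information. The question matters because public states are often far larger than information sets, and recent methods do avoid enumerating them [23, 24]. Zero-sum games look especially promising for such methods, since they are convex problems in which the players have no need to coordinate.

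We show that the dependence on public information cannot be removed if a guarantee is required for every way in which the game might continue. This is true separately for each information structure. If some procedure always achieves exploitability $\delta$ by inspecting $Q$ histories, then outside an event of probability $2\delta$ there is a public observation that leaves at most $Q$ histories possible. The procedure may be randomized, adaptive and computationally unbounded, and it need not resemble subgame solving.

### Outline and Contributions

Section 2 defines search procedures and the *factorization error*, which measures how far an information structure is from having small public states.

Section 3 presents the main results, which concern finite two-player zero-sum subgames with a fixed distribution at the root. Solving a randomly chosen approximate public state has exactly the optimal worst-case exploitability. Using one fixed approximate factorization loses at most a factor of two (Theorem 3.1). Continuations of polylogarithmic length already force the lower bound (Theorem 3.2). A bounded amount of precomputed information does not help, provided the continuation may contain a large public observation (Theorem 3.3).

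Section 4 applies these results. Sound search at every depth yields a nearby FOSG with small public states (Corollary 4.1). For memoryless observations, factoring each transition separately is asymptotically optimal (Theorem 4.2). Small information sets do not make search cheap (Proposition 4.3). Section 5 discusses related work and limitations. The proofs are in the appendix.

## 2. Search and Public Information

In this section, we describe the task that a search procedure faces and the structure that decomposition uses. All games are finite and have two players. Recall that each transition of a FOSG [14] produces a private observation for each player and a public observation. A player's information state lists their actions and everything they have observed. The public state lists the public observations.

### 2.1. Roots and Continuations

We separate the situation in which search starts from the part of the game that follows it.

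**Definition 2.1 (Root).** A **root** $\beta$ consists of a set $\mathcal H$ of $n$ histories, a probability distribution $\mu$ with full support on $\mathcal H$, and information states $s_1(h),s_2(h)$ for each $h\in\mathcal H$.

We treat the information states of different players as distinct. For $X\subseteq\mathcal H$, let $\mathcal S(X)$ be the set of information states of both players that occur in $X$. We write $\mu(s)$ for the probability of an information state $s$.

The main example is the set of histories at some depth of a FOSG under fixed policies, possibly conditioned on a public state. This is the information carried by a public belief state [4, 14].

**Definition 2.2 (Continuation).** A **format** specifies finite action sets, finite observation sets and a bound on the horizon. A **continuation** of $\beta$ assigns to each $h\in\mathcal H$ a FOSG $G_h$. All the $G_h$ have the same format, all actions are always legal, and the players' utilities are $u\in[0,1]$ and $1-u$.

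The resulting subgame draws $h\sim\mu$, tells player $i$ the state $s_i(h)$, and then runs $G_h$. The **exploitability** of a strategy of player 1 is the value of the subgame minus the expected utility that the strategy guarantees.

### 2.2. Search Procedures

**Definition 2.3 (Search procedure).** A **search procedure** is a randomized algorithm that plays for player 1. It knows the root and the format, and it receives player 1's information as the play proceeds. At any time it may **inspect** any history $g\in\mathcal H$, which reveals the complete description of $G_g$.

A **limit** is a nonempty family $\mathcal X$ of subsets of $\mathcal H$ that is closed under taking subsets. A procedure **obeys** $\mathcal X$ if the set of histories it inspects during one play always belongs to $\mathcal X$.

The main example is a **budget** $Q$, for which $\mathcal X$ consists of all sets of at most $Q$ histories. Another is the family of subsets of order-$k$ knowledge sets [23]. Inspection is a generous form of access, since one inspection of $g$ replaces any number of simulations starting from $g$.

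We write
$$\delta(\beta,\mathcal X)=\sup_{\text{formats}}\ \inf_{\text{procedures obeying }\mathcal X}\ \sup_{\text{continuations}}\ \text{exploitability}$$
for the best worst-case guarantee. For a budget, we write $\delta(\beta,Q)$.

### 2.3. Approximate Factorizations

Call two histories adjacent if they share an information state. The connected components of $\mathcal H$ are the finest possible public states. Indeed, each player can name the current component, so announcing it tells them nothing new. We allow a set of exceptional histories to be removed first.

**Definition 2.4 (Factorization error).** The **factorization error** $\eta(\beta,\mathcal X)$ is the least value of $\mu(D)$ over all $D\subseteq\mathcal H$ such that every component of $\mathcal H\setminus D$ belongs to $\mathcal X$.

We also need a version in which the public states may overlap.

**Definition 2.5 (Fractional factorization).** A **fractional factorization** is a function $\nu:\mathcal X\to[0,\infty)$ such that
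$$\sum_{X:\,s\in\mathcal S(X)}\nu(X)\le1\quad\text{for every information state }s.$$
Its error is $1-\sum_X\nu(X)\mu(X)$. The least error is denoted by $\eta^*(\beta,\mathcal X)$.

By linear programming duality,
$$1-\eta^*=\min\Big\{\sum_s\alpha(s)\ :\ \alpha\ge0,\ \ \sum_{s\in\mathcal S(X)}\alpha(s)\ge\mu(X)\ \text{ for all }X\in\mathcal X\Big\}.\tag{2.1}$$

Each $\nu$ defines a procedure that we call **public-state search**. At information state $s$, it picks a set $X$ with $s\in\mathcal S(X)$ with probability $\nu(X)$. It inspects $X$, solves the subgame with root distribution $\mu(\cdot\mid X)$ by a fixed rule that does not depend on $s$, and follows the solution. It plays arbitrarily if no set is picked, or if it sees something that is impossible in that subgame.

**Example 2.6 (The deal in Kuhn poker).** The six deals of Kuhn poker are the edges of a cycle whose vertices are the six information states. Take $Q=4$. Removing one deal leaves a component of size five, so two must be removed and $\eta=1/3$.

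Giving weight $1/5$ to each of the six paths of four deals yields error $1/5$. This is optimal. A nonempty set of $j\le4$ deals contains at least $j+1$ information states, so $\alpha\equiv2/15$ is feasible in (2.1). Hence $\eta^*=1/5$.

## 3. Optimality of Decomposition

In this section, we state the main results and describe the continuations that force the lower bound.

### 3.1. Main Results

**Theorem 3.1 (Worst-case optimality of public-state search).** *For every root $\beta$ and every limit $\mathcal X$,*
$$\delta(\beta,\mathcal X)=\eta^*(\beta,\mathcal X),$$
*and public-state search attains this guarantee. Moreover, $\eta^*\le\eta\le2\eta^*/(1+\eta^*)$. In particular, $\eta/2\le\delta\le\eta$.*

For instance, a player who may inspect four of the six deals in Example 2.6 can keep exploitability at most $1/5$ whatever game follows the deal. No procedure guarantees less. The same example attains the upper bound on $\eta$.

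The main content of Theorem 3.1 is the inequality $\delta\ge\eta^*$. It would mean little if it needed continuations that are long enough to list all the histories. In fact, short ones suffice.

**Theorem 3.2 (Short hard continuations).** *For every root with $n$ histories, every limit $\mathcal X$ and every $\varepsilon\in(0,1/2]$, there is a distribution over continuations on which every procedure obeying $\mathcal X$ has expected exploitability at least $\eta^*-\varepsilon$.*

*These continuations have binary actions and horizon $O(\varepsilon^{-5}\log^3(n/\varepsilon))$, and they differ only in their terminal rewards. Each player receives one further private observation, of $O(\log(n/\varepsilon))$ bits.*

All constants hidden by $O(\cdot)$ are absolute. At depth $T$ of a fixed FOSG, $\log n$ grows at most linearly in $T$. The length of the continuation is then polynomial in $T$ and $1/\varepsilon$.

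Practical search also uses a blueprint or a value network that was computed offline. We model this by **advice**: a string of $B$ bits, given to the procedure before play, that may depend arbitrarily on the whole continuation.

**Theorem 3.3 (Search with precomputation).** *For every $B\ge1$, Theorem 3.2 remains true for procedures with $B$ bits of advice, if the continuations may begin with an additional public observation of $O(\log(B|\mathcal X|/\varepsilon))$ bits.*

### 3.2. Ticket Graphs

In the hard continuations, each player must recite a secret. The secret is split into shares, which are stored in the rewards of the histories that the player considers possible. Each share is masked by a part of the opponent's secret from an earlier layer. A player who wants to learn a secret must therefore first learn many of the opponent's secrets, and so on.

The difficulty is to choose how many shares should be needed. If few are needed, a small search finds the secrets. If many are needed, a false secret can agree with many true shares, and lying goes unpunished. The dual weights in (2.1) give the right balance, once information states are split into finer pieces.

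A **ticket graph** is a bipartite multigraph whose vertices are called **tickets**. Each ticket lies over an information state and each edge lies over a history. An edge over $h$ joins a ticket over $s_1(h)$ to a ticket over $s_2(h)$. We write $E$ for the edge set and $\hat\mu(h)$ for the fraction of edges that lie over $h$.

Given integer **thresholds** $\theta(a)$ and a set $X\subseteq\mathcal H$, let $A_0(X)$ be the set of all tickets, and let
$$A_\ell(X)=\{a:\text{ more than }\theta(a)\text{ edges over }X\text{ join }a\text{ to }A_{\ell-1}(X)\}.$$
Informally, these are the tickets whose secrets in layer $\ell$ can be learned by inspecting $X$.

**Lemma 3.4 (Existence of ticket graphs).** *For every root, limit and $\varepsilon\in(0,1/2]$, there is a ticket graph with $\mathrm{poly}(n/\varepsilon)$ tickets, none isolated, and maximum degree $\Delta=O(\varepsilon^{-3}\log(n/\varepsilon))$. It has thresholds $0\le\theta(a)\le\deg a$ such that, for some positive integer $L=O(\varepsilon^{-2}\log(n/\varepsilon))$:*

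1. $\|\hat\mu-\mu\|_1\le\varepsilon$;
2. $\sum_a\theta(a)\le(1-\eta^*+O(\varepsilon))\,|E|$;
3. $A_L(X)=\emptyset$ *for every $X\in\mathcal X$.*

### 3.3. Description of the Hard Continuations

Take the graph from Lemma 3.4. Let $q$ be the least power of two exceeding $\max\{\Delta,(2L+1)/\varepsilon\}$. At each ticket $a$, order the incident edges and label them by distinct nonzero elements $x(a,e)\in\mathbb F_q$.

During play, chance will draw independent uniform **coins** $r_L,r_{L-1},\dots,r_1\in\mathbb F_q^\Delta$, in this order. For $z\in\mathbb F_q^{\deg a}$, the product $\langle r_\ell,z\rangle$ uses the first $\deg a$ coordinates of $r_\ell$.

**The secret data.** A continuation is specified by the following data. They are sampled once, uniformly among all choices that satisfy (3.1).

- For each layer $1\le\ell\le L$, ticket $a$ and value of $(r_L,\dots,r_{\ell+1})$, there is a vector of **pads** $z_\ell^a=(z_\ell^a(e))_{e\ni a}\in\mathbb F_q^{\deg a}$. We set $z_0^a=0$.
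- For each layer $1\le\ell\le L$, ticket $a$ and value of $(r_L,\dots,r_\ell)$, there is a polynomial $f_\ell^a$ over $\mathbb F_q$ of degree at most $\theta(a)$, with
$$f_\ell^a(0)=\langle r_\ell,z_\ell^a\rangle.\tag{3.1}$$

For an edge $e$ with ends $a$ and $b$, define the **offsets**
$$c_\ell^a(e)=f_\ell^a(x(a,e))+z_{\ell-1}^b(e).\tag{3.2}$$
There is one offset for each value of $(r_L,\dots,r_\ell)$. We omit the coins from the notation.

**The rules.** The game $G_h$ proceeds as follows.

1. Chance selects each edge over $h$ with probability $1/(|E|\max\{\mu(h),\hat\mu(h)\})$. With the remaining probability, the game ends and $u=0$. Otherwise each player privately observes their own end of the selected edge $e$.
2. For $\ell=L,L-1,\dots,1$, the following round is played.
   - The holder of each ticket $a$ submits a vector $\tilde z_\ell^a\in\mathbb F_q^{\deg a}$.
   - Chance draws $r_\ell$ and announces it publicly.
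   - The holder of each ticket $a$ submits the nonconstant coefficients of a polynomial $\tilde f_\ell^a$ of degree at most $\theta(a)$. Its constant term is set to $\langle r_\ell,\tilde z_\ell^a\rangle$.
3. Put $\tilde z_0=0$ for both players. The holder of $a$, whose opponent holds $b$, **fails in layer $\ell$** if
$$\tilde f_\ell^a(x(a,e))+\tilde z_{\ell-1}^b(e)\ne c_\ell^a(e).$$
Let $\ell_i$ be the lowest layer in which player $i$ fails, or $\infty$ if there is none. Then $u=0$ if $\ell_1<\ell_2$, and $u=1$ otherwise.

Submissions are never shown to the opponent. They are written in binary and padded to a common length. Coins are also announced bit by bit. The horizon is therefore $O(L\Delta\log q)$.

Two properties will be important. First, $G_h$ depends on the secret data only through the offsets of the edges over $h$. Second, each edge is selected with overall probability at most $1/|E|$, and some edge is selected with probability at least $1-\varepsilon$.

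**Why the construction works.** Suppose one player is honest and the other submits a false pad. In the lowest layer where this happens, the liar's polynomial is almost certainly wrong. It then passes the test on at most $\theta(a)$ edges, and on all other edges the liar fails first.

An honest player 1 therefore loses only about a $\sum_b\theta(b)/|E|$ fraction of plays, where $b$ ranges over player 2's tickets. A search procedure cannot be honest, because it learns nothing about the pads in layer $L$. Against an honest opponent, it wins at most about a $\sum_a\theta(a)/|E|$ fraction of plays, where $a$ ranges over player 1's tickets. By Lemma 3.4, the gap between these two outcomes is at least about $\eta^*$. Appendix C gives the details.

## 4. Consequences for FOSGs

We now translate Theorem 3.1 into statements about the FOSG model. Throughout, exploitability refers to the worst case over zero-sum continuations.

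### 4.1. Recovering Public Observations

Let $G$ be a FOSG in which every play lasts at least $T$ transitions. Its public observations may be trivial. Fix a fully mixed policy profile $\pi$, and let $\beta_t$ be the root formed by the histories of length $t$ under $\pi$.

A **$Q$-factorization** of $G$ is a FOSG obtained from the unrolled game by two changes, both made at depths $t\le T$. First, the game is publicly stopped at some histories. Second, the other histories receive an additional public observation, which each player can compute from their original information state. We require every public state at these depths that is not stopped to contain at most $Q$ histories.

**Corollary 4.1 (From search to factorization).** *Let $\sigma$ be the least probability under $\pi$ of being stopped, taken over all $Q$-factorizations of $G$. Then*
$$\max_{1\le t\le T}\delta(\beta_t,Q)\ \le\ \sigma\ \le\ 2\sum_{t=1}^T\delta(\beta_t,Q).$$

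Thus, if sufficiently accurate search is possible at every depth, the game is close under $\pi$ to a FOSG with small public states. This holds even if the model records no public observations.

### 4.2. Memoryless Observations

A FOSG factors each transition separately. One might hope to find more approximately public information by examining long sequences of observations together. For memoryless observations, this does not change the exponential cost of search.

Suppose each transition independently draws an outcome $\omega$ from a fixed distribution with full support on a finite set. Player $i$ observes $o_i(\omega)$. Call two outcomes adjacent if they give some player the same observation, and let $\kappa(\omega)$ be the component of $\omega$. This is the finest public observation for a single transition.

Let $\Lambda$ be the conditional entropy of $\omega$ given $\kappa(\omega)$, in bits. Let $\beta_T$ be the root formed by the sequences of $T$ outcomes.

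**Theorem 4.2 (The cost of search with memoryless observations).** *For every fixed $\lambda\ge0$ with $\lambda\ne\Lambda$,*
$$\lim_{T\to\infty}\delta(\beta_T,2^{\lambda T})=\begin{cases}0&\text{if }\lambda>\Lambda,\\ 1&\text{if }\lambda<\Lambda.\end{cases}$$

For example, suppose player 1 sees a fair bit and player 2 sees it flipped with probability $1/100$. A player's own uncertainty grows by only about $0.08$ bits per transition. However, $\kappa$ is constant, so $\Lambda\approx1.08$. Any search with a smaller exponent has worst-case exploitability tending to one.

### 4.3. Small Information Sets

The gap between information sets and the cost of search can be larger still. Consider the five maps
$$(x,y)\mapsto(x,y),\quad(x,x+y),\quad(x,x+y+1),\quad(x+y,y),\quad(x+y+1,y).\tag{4.1}$$
Chance secretly picks one of them uniformly. In each later transition, it shows player 1 the next binary digits of $x$ and $y$, which are uniformly random and start from the least significant. It shows player 2 the corresponding digits of the image of $(x,y)$.

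The world state holds only the map, a carry and the current digits, so this is a single finite game. Let $\beta_T$ be its root after $T$ digits. It has $n=5\cdot4^T$ histories. Every information state occurs in exactly five of them, because the maps are bijections modulo $2^T$.

**Proposition 4.3 (Five histories per information set).** *For every $T\ge1$, we have $\delta(\beta_T,n/10)>1/150$.*

An order-$k$ knowledge set in this game has at most $9^k$ histories. Search confined to such a set therefore needs $k=\Omega(T)$ to guarantee exploitability $1/150$.

## 5. Discussion

We close by comparing the results with earlier work (Section 5.1) and summarizing their scope (Section 5.2).

### 5.1. Related Work

Decomposition along common-knowledge or public states was developed in [5, 16, 4], and FOSGs [14] make it part of the model. Zhang and Sandholm [23, 24] search with only low-order knowledge. They show that their basic method can increase the exploitability of a blueprint, and they give several ways to restore guarantees. Our lower bound applies to every procedure and measures the distance from optimal play. Sparse sampling removes the dependence on the number of world states in fully observable [12] and partially observable [2] games. The bounds in [2] still grow with the number of observation sequences.

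The closest earlier lower bound we know is due to Gensbittel, Pęski and Renault [9]. They construct particular information structures on which no finite order of beliefs suffices for near-optimal play in all zero-sum games. We borrow from their construction the idea that the first inconsistent report loses. Our result holds for every finite information structure, identifies the exact loss, and uses short games.

For graphs, having small factorization error under a constant budget is known as hyperfiniteness. It is a standard sufficient condition for local approximation [11], and related conditions give approximation schemes for constraint problems [18]. Our upper bound follows this pattern, and the comparison of $\eta$ with $\eta^*$ uses Kleinberg–Tardos rounding [13]. The new part is the converse for zero-sum search.

The hard continuations combine several known tools. These are Shamir's secret sharing [20], layered sharing and masking as in [3, 22], the use of an opponent as a witness [6], and layer-by-layer random compression of claims [10]. The sets $A_\ell(X)$ follow a threshold process of the kind studied by Morris [17].

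Lemma 3.4 uses spatial coupling [15]. Walzer [21] used it to bring the peeling threshold of random hypergraphs up to their orientability threshold. We need a deterministic version that works for all $X\in\mathcal X$ at once and bounds the number of rounds. Our proof uses a level-set argument of the kind found in densest-subgraph algorithms [19].

Finally, $\kappa$ is the common part of Gács and Körner [8]. The combinatorial input to Theorem 4.2 is essentially their theorem, which we use in the form given by Ahlswede and Gács [1].

### 5.2. Conclusion

For two-player zero-sum subgames, *the best worst-case guarantee of any search is determined by how well the root splits into small public states*. Solving such states is optimal, and any sound alternative implies that they exist. This supports the central modelling choice behind FOSGs, with one adjustment: public observations should be allowed to fail with small probability.

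The results have several limits. They concern the worst continuation, so a particular game may be much easier. The hard continuations add a private observation and have large random reward tables. We count inspected root histories rather than running time, and we do not claim that an optimal factorization can be found efficiently. Finally, the root distribution is fixed, so we do not address safe improvement of a given blueprint. Whether a similar characterization holds for short continuations with only public observations remains open.

# Appendix

## A. Public-State Search

In this section, we prove Theorem 3.1 from Theorem 3.2.

**Proof of Theorem 3.1.** Letting $\varepsilon\to0$ in Theorem 3.2 gives $\delta\ge\eta^*$.

*The upper bound on $\delta$.* Fix an optimal fractional factorization $\nu$ and any continuation, with value $v$. For nonempty $X\in\mathcal X$, let $v_X$ be the value of the subgame with root distribution $\mu(\cdot\mid X)$. Let $\pi_1^X$ be the optimal strategy that public-state search computes for it. Write $u_h$ for expected utility conditional on the root history $h$.

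Utilities are nonnegative. Against any strategy $\pi_2$, public-state search therefore earns at least
$$\sum_h\mu(h)\sum_{X\ni h}\nu(X)\,u_h(\pi_1^X,\pi_2)=\sum_X\nu(X)\sum_{h\in X}\mu(h)\,u_h(\pi_1^X,\pi_2)\ge\sum_X\nu(X)\mu(X)v_X.$$
The same argument for player 2 gives $1-v\ge\sum_X\nu(X)\mu(X)(1-v_X)$. Hence the exploitability is at most
$$v-\sum_X\nu(X)\mu(X)v_X\le1-\sum_X\nu(X)\mu(X)=\eta^*.$$

*Comparison of $\eta$ and $\eta^*$.* Distinct components of $\mathcal H\setminus D$ share no information state. Giving each of them weight one shows that $\eta^*\le\eta$.

Conversely, give each $X$ with $\nu(X)>0$ an independent exponential clock of rate $\nu(X)$. Assign each information state $s$ to the earliest $X$ with $s\in\mathcal S(X)$, if there is one. Keep a history $h$ if both its information states are assigned to the same set $X$ and $h\in X$. Every component of the kept histories lies inside one such $X$, and so belongs to $\mathcal X$.

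Put $m(h)=\sum_{X\ni h}\nu(X)\le1$. The sets in which $s_1(h)$ or $s_2(h)$ occurs have total rate at most $2-m(h)$. If the earliest of them contains $h$, then $h$ is kept. This happens with probability at least $m(h)/(2-m(h))$.

The function $m\mapsto m/(2-m)$ is convex on $[0,1]$, and $\sum_h\mu(h)m(h)=1-\eta^*$. By Jensen's inequality, the kept histories have expected mass at least $(1-\eta^*)/(1+\eta^*)$. Thus $\eta\le2\eta^*/(1+\eta^*)$. ∎

## B. Construction of Ticket Graphs

In this section, we prove Lemma 3.4. We first build a graph of small degree in which the edges over each $X\in\mathcal X$ are sparse. We then turn sparsity into the property $A_L(X)=\emptyset$.

For a set $Y$ of tickets, let $e_X(Y)$ be the number of edges over $X$ with both ends in $Y$. Set
$$N=\lceil6n^2/\varepsilon\rceil,\qquad K=\lceil2\varepsilon^{-2}\ln(60N)\rceil,\qquad R=KN.$$

### B.1. A Sparse Graph

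**Lemma B.1.** *There is a ticket graph $\Gamma_0$ with at most $3N$ tickets, $R$ edges, degrees at most $2K$, and $\|\hat\mu-\mu\|_1\le\varepsilon$. Its tickets have positive integer weights $k(a)$ such that, writing $k(Y)=\sum_{a\in Y}k(a)$,*
$$\sum_ak(a)\le(1-\eta^*+13\varepsilon)R,\tag{B.1}$$
$$e_X(Y)\le k(Y)\quad\text{for all }X\in\mathcal X\text{ and all sets }Y\text{ of tickets}.\tag{B.2}$$

**Proof.** Let $\alpha$ be optimal in (2.1). Over each information state $s$, create
$$N_s=\lceil N\mu(s)\rceil+\lceil n/\varepsilon\rceil$$
tickets. There are at most $2n$ information states, so the number of tickets is at most $2N+2n(n/\varepsilon+2)\le3N$. For a ticket $a$ over $s$, put
$$k(a)=\big\lceil(1+\varepsilon)R\,\alpha(s)/N_s+3\varepsilon K\big\rceil.$$
These weights sum to at most $(1+\varepsilon)(1-\eta^*)R+3N(3\varepsilon K+1)$. Since $K\ge1/\varepsilon$, this gives (B.1).

Draw $R$ edges independently. For each, sample $h\sim\mu$ and choose its ends independently and uniformly among the tickets over $s_1(h)$ and $s_2(h)$.

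We use one tail bound. If $Z$ is binomial with mean at most $m$, then $\mathbb E(1+\varepsilon)^Z\le e^{\varepsilon m}\le(1+\varepsilon)^{(1+\varepsilon)m}$. Markov's inequality and $\ln(1+\varepsilon)\ge\varepsilon/2$ give, for $j\ge1$,
$$\Pr[Z\ge(1+\varepsilon)m+\varepsilon Kj]\le e^{-\varepsilon^2Kj/2}\le(60N)^{-j}.\tag{B.3}$$

Fix a set $Y$ of $j\ge1$ tickets. Let $y_s$ be the fraction of the tickets over $s$ that belong to $Y$. Then $e_X(Y)$ is binomial with mean
$$R\sum_{h\in X}\mu(h)\,y_{s_1(h)}\,y_{s_2(h)}.$$

*Suppose $j\ge n$.* Fix $X\in\mathcal X$. For each $\tau\in[0,1]$, the histories $h\in X$ with $\min_iy_{s_i(h)}>\tau$ form a member of $\mathcal X$. By (2.1), their mass is at most $\sum_{s:\,y_s>\tau}\alpha(s)$. Integrating over $\tau$ gives
$$\sum_{h\in X}\mu(h)\min_iy_{s_i(h)}\le\sum_s\alpha(s)y_s.$$
The mean of $e_X(Y)$ is therefore at most $m=R\sum_s\alpha(s)y_s$. Since $k(Y)\ge(1+\varepsilon)m+3\varepsilon Kj$, inequality (B.2) fails for this pair with probability at most $(60N)^{-j}$. There are at most $2^n\le2^j$ choices of $X$.

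*Suppose $j<n$.* Then $y_s\le\varepsilon$ for every $s$. Also $\mu(s)/N_s\le1/N$, so $\sum_s\mu(s)y_s\le j/N$. The mean of $e_{\mathcal H}(Y)$ is thus at most $R\varepsilon j/N=\varepsilon Kj$. By (B.3), we have $e_{\mathcal H}(Y)\le3\varepsilon Kj\le k(Y)$ except with probability $(60N)^{-j}$. This covers every $X$ at once.

There are at most $(3N)^j$ sets $Y$ of size $j$. So (B.2) fails with probability at most $\sum_{j\ge1}(6N)^j(60N)^{-j}=1/9$.

Each degree is binomial with mean at most $K$. By (B.3) with $j=1$, some degree exceeds $2K$ with probability at most $1/20$. Finally,
$$\mathbb E\|\hat\mu-\mu\|_1\le\sum_h\sqrt{\mu(h)/R}\le\sqrt{n/R}\le\varepsilon/4,$$
so $\|\hat\mu-\mu\|_1>\varepsilon$ has probability at most $1/4$. The three failure probabilities sum to less than one. ∎

### B.2. Spatial Coupling

**Proof of Lemma 3.4.** Let $w=\lceil1/\varepsilon\rceil$ and $M=w^2$. Replace each ticket $a$ of $\Gamma_0$ by tickets $(a,p)$, for $1\le p\le M$, over the same information state. Replace each edge from $a$ to $b$ by edges from $(a,p)$ to $(b,p')$, for all $|p-p'|\le w$, over the same history. Put
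$$\theta(a,p)=(2w+6)\,k(a).$$

Each edge is replaced by $M(2w+1)-w(w+1)\ge M(2w-1)$ edges, the same number for every edge. So $\hat\mu$ is unchanged, which gives property 1. Degrees are at most $2K(2w+1)$. Property 2 follows from (B.1), because
$$\frac1{|E|}\sum_{a,p}\theta(a,p)\le\frac{2w+6}{2w-1}\,(1-\eta^*+13\varepsilon)=1-\eta^*+O(\varepsilon).$$

It remains to prove property 3. Fix $X\in\mathcal X$. Below, $\sum_{ab}$ runs over the edges of $\Gamma_0$ at $a$ that lie over $X$, with $b$ denoting the other end.

For an integer $d$, let $F(d)$ be the number of integers in $[-w,w]$ that are at most $d$. The function $F$ is nondecreasing and vanishes for $d<-w$. It satisfies $F(d)+F(-d-1)=2w+1$ and $F(d+1)\le F(d)+1$. Consequently,
$$F(1+d)+F(1-d)\le2w+4.\tag{B.4}$$

*Step 1: a height function.* We find integers $0\le\psi(a)\le\Psi$, where $\Psi=O(w^2\log R)$ is an integer independent of $X$, such that
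$$\sum_{ab}F\big(\psi(b)-\psi(a)\big)\le(2w+6)\,k(a)\quad\text{for every }a.\tag{B.5}$$

Start with $\psi=0$. While some $a$ violates (B.5), increase $\psi(a)$ by one. At every stage, each $a$ with $\psi(a)\ge1$ satisfies
$$\sum_{ab}F\big(\psi(b)-\psi(a)+1\big)>(2w+6)\,k(a).\tag{B.6}$$
Indeed, this holds just after $a$ is raised, and raising other tickets cannot decrease the left side.

Let $Y_j=\{a:\psi(a)\ge j\}$ for integers $j$. For $j\ge1$, sum (B.6) over $a\in Y_j$. An edge contributes only if both its ends lie in $Y_{j-w-1}$. By (B.4), it contributes at most $2w+4$ in total. Using (B.2), we get
$$(2w+6)\,k(Y_j)\le(2w+4)\,e_X(Y_{j-w-1})\le(2w+4)\,k(Y_{j-w-1}).$$

Thus lowering $j$ by $w+1$ multiplies $k(Y_j)$ by at least $1+1/(w+2)$. A nonempty set has weight at least one, and the total weight is $O(R)$. Hence $\max\psi=O(w^2\log R)$ at every stage. The process therefore stops, and its final $\psi$ satisfies (B.5).

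*Step 2: the sets $A_\ell(X)$ shrink.* We show by induction that
$$A_\ell(X)\subseteq\{(a,p):p\le\psi(a)+M-\ell\}.$$
This is clear for $\ell=0$. For $\ell\ge1$, take $(a,p)$ with $p\ge\psi(a)+M-\ell+1$. By the induction hypothesis, any neighbour $(b,p')\in A_{\ell-1}(X)$ satisfies $p'-p\le\psi(b)-\psi(a)$. It also satisfies $|p'-p|\le w$. The number of edges over $X$ from $(a,p)$ to $A_{\ell-1}(X)$ is therefore at most the left side of (B.5). So $(a,p)\notin A_\ell(X)$.

It follows that $A_L(X)=\emptyset$ for $L=M+\Psi=O(\varepsilon^{-2}\log(n/\varepsilon))$.

Finally, delete isolated tickets, and lower to the degree every threshold that exceeds it. This changes none of the sets $A_\ell(X)$ with $\ell\ge1$, and it does not increase the sum of the thresholds. ∎

## C. Analysis of the Hard Continuations

In this section, we prove Theorems 3.2 and 3.3. The **honest** strategy submits the true pads and polynomials. For fixed secret data, it depends only on the player's ticket and the coins announced so far, so it is a legal strategy. Let $\Theta_i$ be the sum of the thresholds of player $i$'s tickets, divided by $|E|$.

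### C.1. Lying Is Punished

**Lemma C.1.** *Fix the secret data.*

1. *The honest strategy guarantees player 1 at least $1-\varepsilon-\Theta_2-L/q$.*
2. *Against an honest player 2, any strategy of player 1 earns at most $\Theta_1+L/q+P$. Here $P$ is the probability that an edge is selected and player 1 submits $\tilde z_L^a=z_L^a$.*

**Proof.** Let one player be honest. By linearity, we may assume that the other uses a pure strategy. That player's submissions are determined by their ticket $a$ and the coins $r=(r_L,\dots,r_1)$. In particular, they do not depend on which edge at $a$ was selected.

Call $(a,r)$ *truthful* if $\tilde z_\ell^a=z_\ell^a$ for all $\ell$. Call it *lucky* if, for some $\ell$,
$$\tilde z_\ell^a\ne z_\ell^a\quad\text{and}\quad\langle r_\ell,\tilde z_\ell^a-z_\ell^a\rangle=0.$$
Both vectors are fixed before $r_\ell$ is drawn. So for each $a$, the pair $(a,r)$ is lucky with probability at most $L/q$.

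If $(a,r)$ is truthful, then by (3.2) the honest player never fails.

Suppose $(a,r)$ is neither truthful nor lucky. Let $\ell$ be the lowest layer with $\tilde z_\ell^a\ne z_\ell^a$. The honest player's tests in layers $1,\dots,\ell$ use only the opponent's pads from layers below $\ell$. These pads are true, so the honest player passes all those tests.

The polynomials $\tilde f_\ell^a$ and $f_\ell^a$ have different constant terms, so they agree at no more than $\theta(a)$ points. Call an edge $e$ at $a$ *exceptional* if they agree at $x(a,e)$. On every other edge at $a$, the holder of $a$ fails in layer $\ell$. They therefore fail in a strictly lower layer than the honest player.

The edge is independent of the coins, and each edge has probability at most $1/|E|$. If the pure strategy belongs to player $i$, an exceptional edge is thus selected with probability at most $\Theta_i$.

An honest player 1 can receive zero only if no edge is selected, the opponent's pair is lucky, or the edge is exceptional. This proves part 1. Against an honest player 2, player 1 can receive one only if their pair is truthful, their pair is lucky, or the edge is exceptional. This proves part 2. ∎

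### C.2. Search Does Not Reveal the Top Layer

**Lemma C.2.** *For each $X\in\mathcal X$, the collection of pads $(z_L^a)_a$ is uniformly distributed and independent of the collection of all offsets of edges over $X$.*

**Proof.** The secret data are uniform on a vector space over $\mathbb F_q$, and the offsets are linear functions on this space. It suffices to show that every choice of $(z_L^a)_a$ extends to secret data whose offsets over $X$ are all zero. Translation by such data preserves those offsets and shifts the top pads by any desired amount.

We construct the extension for $\ell=L,\dots,1$. We maintain the condition that $z_\ell^a=0$ for all $a\in A_\ell(X)$ and all values of the coins. For $\ell=L$, this holds because $A_L(X)=\emptyset$.

Suppose the pads of layer $\ell$ have been chosen. Fix a value of $(r_L,\dots,r_\ell)$ and a ticket $a$.

- If $a\in A_\ell(X)$, put $f_\ell^a=0$. This satisfies (3.1), since $z_\ell^a=0$.
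- Otherwise, at most $\theta(a)$ edges over $X$ join $a$ to $A_{\ell-1}(X)$. By interpolation, choose $f_\ell^a$ of degree at most $\theta(a)$ that satisfies (3.1) and vanishes at the labels of these edges.

For the same value of the coins, and each edge $e$ with ends $a$ and $b$ in either order, put
$$z_{\ell-1}^b(e)=\begin{cases}-f_\ell^a(x(a,e))&\text{if }e\text{ lies over }X,\\0&\text{otherwise.}\end{cases}$$
This defines each pad of layer $\ell-1$ exactly once. It makes the offsets of layer $\ell$ over $X$ zero. In both cases above, it also gives $z_{\ell-1}^b=0$ for $b\in A_{\ell-1}(X)$, so the condition is maintained.

Since $A_0(X)$ contains every ticket, the construction ends with $z_0=0$, as the definition of the secret data requires. ∎

**Proof of Theorem 3.2.** Fix the random bits of a procedure obeying $\mathcal X$, and fix its ticket $a$. Consider the transcript of its inspections up to the moment when it finishes submitting $\tilde z_L^a$. No coin has been announced by then.

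Take any possible transcript, and let $X\in\mathcal X$ be the set of histories it inspects. The event that this transcript occurs is determined by the offsets over $X$. On this event, $\tilde z_L^a$ is fixed, while $z_L^a$ is uniform by Lemma C.2. Since $\deg a\ge1$, the two vectors are equal with probability at most $1/q$. The probability $P$ in Lemma C.1 therefore has mean at most $1/q$ over the secret data.

Part 1 of Lemma C.1 bounds the value from below. Part 2 bounds the procedure's guarantee from above. Its expected exploitability is thus at least
$$1-\varepsilon-\Theta_1-\Theta_2-\frac{2L+1}{q}\ \ge\ \eta^*-O(\varepsilon),$$
by Lemma 3.4 and the choice of $q$.

The horizon is $O(L\Delta\log q)=O(\varepsilon^{-5}\log^3(n/\varepsilon))$. A ticket can be named with $O(\log(n/\varepsilon))$ bits. Only the terminal rewards depend on the secret data. Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

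### C.3. Advice

**Proof of Theorem 3.3.** Sample $J=\lceil B|\mathcal X|^2/\varepsilon^2\rceil$ independent copies of the secret data. Each $G_h$ begins by publicly drawing a uniform index $j\le J$, and then uses copy $j$. Inspecting $h$ reveals the offsets over $h$ in all copies. Lemma C.1 applies to each copy, so we only need a new bound on the mean of $P$.

Fix the procedure's random bits, its ticket $a$ and a set $X\in\mathcal X$. Condition on the offsets over $X$ in all copies. For an advice string $\zeta$ and an index $j$, let $I_{\zeta,j}$ indicate that the corresponding run finishes submitting $\tilde z_L^a$ after inspecting exactly the set $X$. This indicator is determined by the conditioning. When it equals one, so is the submitted vector. Let $C_{\zeta,j}$ indicate that the submitted vector is correct for copy $j$.

By Lemma C.2, the correct vectors of the $J$ copies are conditionally independent and uniform. For fixed $\zeta$, the quantity
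$$D_\zeta=\frac1J\sum_{j=1}^JI_{\zeta,j}\big(C_{\zeta,j}-q^{-\deg a}\big)$$
is therefore an average of independent centred variables, each ranging over an interval of length at most one. Hoeffding's lemma and the standard maximal inequality over the $2^B$ strings give
$$\mathbb E\max_\zeta D_\zeta\le\sqrt{\frac{B\ln2}{2J}}\le\frac{\varepsilon}{|\mathcal X|}.$$

For the advice actually supplied and each $j$, exactly one $X\in\mathcal X$ has $I_{\zeta,j}=1$. Summing over $X$ shows that the submission is correct with probability at most $1/q+\varepsilon$. The rest of the proof of Theorem 3.2 is unchanged. The index $j$ takes $O(\log(B|\mathcal X|/\varepsilon))$ bits. ∎

## D. Proofs for Section 4

**Proof of Corollary 4.1.** For each $t$, choose a set $D_t$ attaining $\eta(\beta_t,Q)$. Use the histories of $G$ as world states. Stop the game when it enters $D_t$. At any other history of length $t$, publicly announce its component in the complement of $D_t$.

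This component is determined by either player's original information state, and it has at most $Q$ histories. So we have a $Q$-factorization. By Theorem 3.1, its stopping probability is at most $\sum_t\eta(\beta_t,Q)\le2\sum_t\delta(\beta_t,Q)$.

Conversely, take any $Q$-factorization. Let $D$ consist of the histories of length $t$ in $G$ that it stops at or before depth $t$. Two adjacent histories outside $D$ have the same original public observations and the same added ones. Each component therefore lies in one public state and has at most $Q$ histories. Hence $\delta(\beta_t,Q)\le\eta(\beta_t,Q)$ is at most the stopping probability. ∎

For Theorem 4.2, we use the hypercontractivity theorem of Ahlswede and Gács, together with its tensorization [1].

> Fix a finite list of joint distributions on finite product sets, each of whose supports is connected as a bipartite graph. Then there is $1<\rho<2$ with the following property. If $(Y_t,Z_t)$, for $t\le T$, are independent pairs with distributions from the list, then $\mathbb E[f(Y)g(Z)]\le\|f(Y)\|_2\,\|g(Z)\|_\rho$ for all nonnegative functions $f,g$ of the two sequences. The number $\rho$ does not depend on $T$.

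**Proof of Theorem 4.2.** Put $\gamma=|\lambda-\Lambda|/2$. For a sequence $c$ of values of $\kappa$, let $\mu_c$ be $\mu$ conditioned on $c$. Each information state determines $c$. Call a history $h$ with sequence $c$ *typical* if
$$2^{-(\Lambda+\gamma)T}\le\mu_c(h)\le2^{-(\Lambda-\gamma)T}.$$
By the law of large numbers, the set $D$ of atypical histories satisfies $\mu(D)\to0$.

*Suppose $\lambda>\Lambda$.* Each component of $\mathcal H\setminus D$ has a single sequence $c$. It therefore has at most $2^{(\Lambda+\gamma)T}\le2^{\lambda T}$ histories. Thus $\delta\le\eta\le\mu(D)\to0$.

*Suppose $\lambda<\Lambda$.* Conditional on $c$, the observation pairs are independent. Their distributions come from a fixed finite list and have connected supports. Let $\rho$ be as above, and put $\chi=1/2+1/\rho>1$.

Take $X$ with $|X|\le2^{\lambda T}$. Let $X_c$ be the set of its typical histories with sequence $c$, and let $m_c=\sum_{s\in\mathcal S(X_c)}\mu_c(s)$. Typicality gives $\mu_c(X_c)\le2^{-\gamma T}$. Applying hypercontractivity to the indicators of the two players' information states in $X_c$ gives $\mu_c(X_c)\le m_c^\chi$. Together,
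$$\mu_c(X_c)=\mu_c(X_c)^{1-1/\chi}\,\mu_c(X_c)^{1/\chi}\le\xi\,m_c,\qquad\text{where }\xi=2^{-\gamma T(1-1/\chi)}.$$
Averaging over $c$ yields $\mu(X\setminus D)\le\xi\sum_{s\in\mathcal S(X)}\mu(s)$.

In any fractional factorization, each history and each information state is covered with total weight at most one. The probabilities of the information states of both players sum to two. Therefore
$$\sum_X\nu(X)\mu(X)\le\mu(D)+2\xi\longrightarrow0.$$
So $\eta^*\to1$, and Theorem 3.1 completes the proof. ∎

For Proposition 4.3, we use the theorem of Gabber and Galil [7].

> Let $d=(2-\sqrt3)/4$. For every $m$ and every $U\subseteq\mathbb Z_m^2$, the union of the images of $U$ under the five maps (4.1) has at least $\big(1+d(1-|U|/m^2)\big)|U|$ elements.

**Proof of Proposition 4.3.** Let $m=2^T$, so that $n/10=m^2/2$. Take $X$ with $|X|\le m^2/2$, and let $U_i$ be the set of player $i$'s information states in $X$. Then $|U_1|\le m^2/2$, so the images of $U_1$ cover at least $(1+d/2)|U_1|$ points.

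Exactly $5|U_1|$ histories have player 1's information state in $U_1$. Each covered point outside $U_2$ comes from a different one of these histories, and that history is not in $X$. Hence
$$|X|\le5|U_1|-\big((1+d/2)|U_1|-|U_2|\big)=(4-d/2)|U_1|+|U_2|.$$

Give player 1's information states weight $(4-d/2)/(5m^2)$ and player 2's weight $1/(5m^2)$. By the last inequality, these weights are feasible in (2.1). They sum to $1-d/10$. By Theorem 3.1, $\delta=\eta^*\ge d/10>1/150$. ∎
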